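\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hspace*{\fill}$\Box$\par\vspace{4mm}}

\newcommand{\kn}[2]{#1^{\underline{#2}}}
\newcommand{\col}{\mathbf{c}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\mybreak}{\par\vspace{2mm}\noindent}

\begin{document}

\title{Covariances in the random coloring model via random orderings.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Color a simple graph $G$ on $n\geq 4$ vertices uniformly at random, subject to having $c_i$ vertices of color $i$, and let $M_i$ count the edges with both ends of color $i$. Apollonio, Franciosa and Santoni proved that, for $i\neq j$, the covariance of $M_i$ and $M_j$ equals $\gamma(G)\,c_i(c_i-1)\,c_j(c_j-1)$, where $\gamma(G)$ is an explicit function of the degrees. We prove this theorem in a few lines, without computing the probability of any color pattern or the mean of any $M_i$. We write $M_i$ as a sum of $c_i(c_i-1)$ indicators, chosen so that any two indicators of different colors have covariance exactly $\gamma(G)$. The variances and the criterion for the sign of $\gamma(G)$, which had required separate calculations, then follow together from the handshake identity. We also derive the diagonal plus rank one form of the covariance matrix, and we correct two assertions about its inverse.
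\end{abstract}

\noindent\textbf{Keywords}: network homophily, random coloring, covariance, exchangeability, degree distribution.

\section{Introduction}\label{sec:intro}
A network whose vertices are divided into classes is called homophilic when the classes contain more edges than chance would explain. The \emph{random coloring model} \cite{AFS22} gives a meaning to ``chance'': the graph $G$ and the class sizes $c_1,\ldots,c_s$ are kept, and the classes are drawn uniformly at random. The observed edge counts are then compared with the random vector $M=(M_1,\ldots,M_s)'$, where $M_i$ is the number of edges inside class $i$.

Apollonio, Franciosa and Santoni \cite{AFS} base a family of homophily indices on the covariance matrix $\Sigma$ of $M$. Their main result \cite[Theorem 1]{AFS} states that, for a simple graph on at least four vertices,
$$\cov(M_i,M_j)=\gamma(G)\,c_i(c_i-1)\,c_j(c_j-1)\qquad (i\neq j),$$
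with an explicit coefficient $\gamma(G)$ determined by the degrees. In particular, the graph alone decides whether the classes are positively or negatively correlated. The purpose of this note is to give a simpler proof of that result.
\mybreak
The variables $M_i$ have been studied under other names. They are the join counts of spatial statistics \cite{Moran,CO} and the within-sample edge counts of graph-based tests. In the latter setting the covariance appears, in unfactored form, in Chen and Friedman \cite{CF} for two classes and in Song and Chen \cite[Theorem 2.1]{SC} for any number of classes. The standard method writes $M_i$ as a sum over the edges of $G$. It is used in \cite{AFS}, in the shortened derivation of the variance in \cite{A23}, and for the total number of monochromatic edges in \cite{A26}. To find the covariance in this way, one expands $M_iM_j$, sorts the pairs of edges by their intersection, and computes the probability that four given vertices receive the colors $i,i,j,j$. One then subtracts the product of the means, which are computed separately, and finds that the result factors.
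\mybreak
Our starting point is to read the right-hand side as a sum of $c_i(c_i-1)\,c_j(c_j-1)$ equal terms. The corresponding problem for vertices shows how such a sum arises. Shuffle a deck of numbered cards and deal two hands, of $c_1$ and $c_2$ cards. Any two positions in the deck have the same joint distribution, so the covariance of the totals of the two hands is $c_1c_2$ times the covariance of the top two cards. We shuffle the vertices and apply this argument to pairs of positions. There are two gains:
\begin{itemize}
\item[--] the formula defining $\gamma(G)$ is, term by term, the covariance of two indicators, so the theorem reduces to bilinearity and the class sizes enter only as numbers of summands;
\item[--] the variances become a consequence of the covariances, and the case of a class of two vertices gives the relation, found in \cite{AFS} by algebraic manipulation, between $\gamma(G)$ and the dispersion of the degrees.
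\end{itemize}

The tools are classical. Collecting equal covariances by symmetry is Hoeffding's method for $U$-statistics \cite{Hoeffding}; see \cite{NS,BG} for sampling without replacement and \cite{MFM} for exchangeable arrays. Relabeling one array at random against a fixed one is the setting of Mantel's test \cite{Mantel}. That the difference of the two counts in a two-coloring is governed by the degrees is familiar from edge-count tests \cite{CC}. What we contribute is the short route to the results of \cite{AFS} that these ideas provide; the moment formulas themselves are known.

Section \ref{sec:model} describes the model by means of a random ordering. Section \ref{sec:cov} opens with the proof of the main theorem and then derives the rest of the covariance structure. Section \ref{sec:examples} compares the proofs and shows by examples that two assertions about $\Sigma^{-1}$ in \cite[Theorem 4]{AFS} need the extra hypotheses we give them. Section \ref{sec:concl} concludes.

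\section{The random coloring model}\label{sec:model}
We write $[k]=\{1,\ldots,k\}$ and $\kn{x}{k}=x(x-1)\cdots(x-k+1)$, and $u'$ denotes the transpose of $u$. Throughout, $G$ is a simple graph on $[n]$ with $m$ edges, and $d(v)$ is the degree of vertex $v$. The number of unordered pairs of edges with a common end is $\pi_3(G)=\sum_v\binom{d(v)}{2}$, so $\binom m2-\pi_3(G)$ is the number of unordered pairs of disjoint edges. We assume $n\geq4$, without which $\gamma(G)$ is undefined.

A \emph{profile} is a tuple $\col=(c_1,\ldots,c_s)$ of positive integers with sum $n$. In the random coloring model we choose uniformly a map $[n]\to[s]$ that takes each value $i$ exactly $c_i$ times. Then $M_i$ is the number of edges with both ends of color $i$, and $\sigma_i^2$ is its variance.
\mybreak
To generate the coloring, fix a partition of the \emph{positions} $1,\ldots,n$ into blocks $A_1,\ldots,A_s$ of sizes $c_1,\ldots,c_s$. List the vertices in a uniformly random order $v_1,\ldots,v_n$, and give $v_a$ color $i$ when $a\in A_i$. All colorings of profile $\col$ arise from equally many orderings, so they are equally likely. We use just one property of the ordering:
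\begin{itemize}
\item[$(*)$] the vertices in any $k$ distinct positions form a uniform choice among the $\kn{n}{k}$ ordered $k$-tuples of distinct vertices.
\end{itemize}

\section{Covariance structure of the edge counts}\label{sec:cov}
We begin with the main theorem.

\begin{theorem}[{\cite[Theorem 1]{AFS}}]\label{thm:main}
Let $G$ be a simple graph with $n\geq 4$ vertices and $m$ edges, and let $\col$ be any profile. For all distinct colors $i$ and $j$,
$$\cov(M_i,M_j)=\gamma(G)\,\kn{c_i}{2}\,\kn{c_j}{2},$$
where $\gamma(G)$ is the following function of the degree sequence:
\begin{equation}\label{eq:gamma}
\gamma(G)=\frac{2}{\kn{n}{4}}\left\{\binom m2-\pi_3(G)\right\}-\left(\frac{m}{\kn{n}{2}}\right)^2 .
\end{equation}
\end{theorem}
\begin{proof}
Orient each edge of $G$ arbitrarily, and let $Y_{ab}$ be the indicator that $(v_a,v_b)$ is an arc. Then $M_i$ is the sum of the $\kn{c_i}{2}$ variables $Y_{ab}$ with $a,b$ distinct in $A_i$. For four distinct positions $a,b,h,k$, property $(*)$ gives
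$$\cov(Y_{ab},Y_{hk})=\frac{\#\{\text{ordered pairs of disjoint arcs}\}}{\kn{n}{4}}-\left(\frac{\#\{\text{arcs}\}}{\kn{n}{2}}\right)^2=\gamma(G).$$
Since $A_i$ and $A_j$ are disjoint, $\cov(M_i,M_j)$ is a sum of $\kn{c_i}{2}\,\kn{c_j}{2}$ such terms.
\end{proof}

From now on we write $\gamma$ for $\gamma(G)$. Let $\rho=m/\binom n2$ be the density of $G$, and let $\delta=2m/n$ and $\tau^2=\frac1n\sum_v d(v)^2-\delta^2$ be the mean and the variance of its degrees. The edges inside a set can be counted from the complement of the set. This turns a variance into a covariance between disjoint sets of positions, so overlapping pairs of edges need not be examined.

\begin{theorem}\label{thm:var}
Under the hypotheses of Theorem \ref{thm:main}, and with $\beta=\tau^2/\big((n-1)(n-2)\big)$, we have
\begin{align}
\sigma_i^2&=\gamma\,\kn{c_i}{2}\,\kn{(n-c_i)}{2}+\beta\,\kn{c_i}{2}\,(n-c_i)\qquad (i\in[s]),\label{eq:var}\\
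\gamma&=\frac{1}{(n-2)(n-3)}\left(\frac{\rho(1-\rho)}{2}-\frac{\tau^2}{n-1}\right).\label{eq:disp}
\end{align}
\end{theorem}
\begin{proof}
Let $A$ be a set of $c$ positions and $B$ its complement. Let $M_A$ and $M_B$ count the edges induced by the vertices in these two sets of positions. The number of edges meeting $\{v_k:k\in B\}$ is $\sum_{k\in B}d(v_k)-M_B$, whence
\begin{equation}\label{eq:hand}
M_A=m+M_B-\sum_{k\in B}d(v_k).
\end{equation}
By $(*)$, the number $\lambda=-\cov(Y_{ab},d(v_k))$ is the same for all distinct $a,b,k$. Taking the covariance of \eqref{eq:hand} with $M_A$, and counting terms as before, we get
$$\var(M_A)=\gamma\,\kn{c}{2}\,\kn{(n-c)}{2}+\lambda\,\kn{c}{2}\,(n-c).$$
For $c=n-1$, the variable $M_A$ is $m$ minus the degree of a random vertex. Hence $\tau^2=\lambda(n-1)(n-2)$, that is, $\lambda=\beta$, which proves \eqref{eq:var}. For $c=2$, the variable $M_A$ is an indicator with mean $\rho$. Hence $\rho(1-\rho)=2\gamma(n-2)(n-3)+2\tau^2/(n-1)$, which is \eqref{eq:disp}.
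\end{proof}

Two further results of \cite{AFS} can be read off \eqref{eq:disp}. First, for fixed $n$ and $m$, the invariant $\gamma$ is a strictly decreasing function of $\sum_vd(v)^2$. It is therefore largest where this sum is smallest, and conversely, which is \cite[Theorem 2]{AFS}. Second, if $m>0$, then $n-1=\delta/\rho$. So $\gamma$ is determined by the density and the degree distribution (it is $0$ if $m=0$), and
$$\gamma\leq 0\iff \frac{\tau^2}{\delta}\geq\frac{1-\rho}{2}.$$
\mybreak
We turn to the matrix $\Sigma$. A symmetric matrix is an \emph{$M$-matrix} when it is positive definite and has no positive entry off the diagonal. Principal submatrices inherit both properties. The next statement is \cite[Theorem 4]{AFS}, with the conditions that its assertions require.

\begin{theorem}\label{thm:matrix}
Under the hypotheses of Theorem \ref{thm:main}, we have $\Sigma=Q+\gamma uu'$, where $u=(\kn{c_1}{2},\ldots,\kn{c_s}{2})'$ and $Q$ is diagonal with entries
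\begin{equation}\label{eq:q}
q_i=\sigma_i^2-\gamma u_i^2=u_i\big[(n-1)(n-2c_i)\gamma+(n-c_i)\beta\big].
\end{equation}
\begin{enumerate}[label={\rm(\roman*)}]\itemsep0em
\item Suppose that $Q$ is invertible, and put $w=Q^{-1}u$ and $t=1+\gamma u'w$. Then $\Sigma$ is invertible if and only if $t\neq0$, and in that case $\Sigma^{-1}=Q^{-1}-(\gamma/t)ww'$.
\item Suppose that $\Sigma$ is invertible. If $\gamma\leq0$, then $\Sigma$ is an $M$-matrix. If $\gamma\geq0$, then $\Sigma^{-1}$ is an $M$-matrix if and only if $s\leq2$ or all the $q_i$ are nonnegative.
\end{enumerate}
If $D={\rm diag}(\sigma_1^2,\ldots,\sigma_s^2)$ is invertible, then {\rm(i)} and {\rm(ii)} also hold for the correlation matrix $D^{-1/2}\Sigma D^{-1/2}$, with $D^{-1}Q$ and $D^{-1/2}u$ in place of $Q$ and $u$.
\end{theorem}
\begin{proof}
The decomposition restates Theorem \ref{thm:main}. Formula \eqref{eq:q} follows from \eqref{eq:var}, because $\kn{(n-c)}{2}-\kn{c}{2}=(n-1)(n-2c)$.

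(i) This is the Sherman--Morrison formula. We have $\Sigma w=tu$. If $t=0$, then $w$ is a nonzero vector in the kernel of $\Sigma$. Otherwise $\Sigma\big(Q^{-1}-(\gamma/t)ww'\big)=I+\gamma uw'-\gamma uw'=I$.

(ii) An invertible covariance matrix is positive definite, which settles the case $\gamma\leq 0$. If $\gamma=0$, the second claim is also clear, as $\Sigma=Q$. Let $\gamma>0$. Every $u_i$ is positive, since $u_i=0$ would give $\sigma_i^2=0$. For $i\neq j$,
\begin{equation}\label{eq:off}
(\Sigma^{-1})_{ij}=-\frac{\gamma u_iu_j}{\det\Sigma}\prod_{k\neq i,j}q_k .
\end{equation}
For invertible $Q$, this follows from (i) and $\det\Sigma=\det Q\,\det(I+\gamma wu')=t\det Q$. In general, replace $Q$ by $Q+\varepsilon I$ and let $\varepsilon\to0$. Next, at most one $q_k$ is nonpositive. Otherwise a nonzero vector $x$ supported on two such indices, with $u'x=0$, would satisfy $x'\Sigma x=x'Qx\leq0$. Consequently, some entry \eqref{eq:off} is positive exactly when $s\geq3$ and some $q_k$ is negative.

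Finally, the rescaling by $D$ preserves positive definiteness and the signs of the $q_i$ and the $u_i$, so the same argument applies to the correlation matrix.
\end{proof}

\begin{remark}
Since $\beta\geq0$, formula \eqref{eq:q} shows that all the $q_i$ are nonnegative whenever $\gamma\geq0$ and no class contains more than half of the vertices.
\end{remark}

\section{Discussion and examples}\label{sec:examples}
\subsection{Comparison with the expansion over edges}
The proof in \cite{AFS} is elementary too, and the two proofs can be seen as the two sides of a double count. Both use the number of pairs of disjoint edges, which is part of the statement. When one sums over edges, however, the terms are of different kinds and their values depend on the profile, so the product form appears only at the end. When one sums over positions, all terms are equal and their value does not depend on the profile. This removes the enumeration of colorings, the formula for $\E(M_i)$ and the final factorization.

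It also shows that the product form owes nothing to second moments. For $k\leq n/2$ distinct colors $i_1,\ldots,i_k$, multiplying out the sums and applying $(*)$ gives
$$\E\prod_{r=1}^k\big(M_{i_r}-\E M_{i_r}\big)=\gamma_k(G)\prod_{r=1}^k\kn{c_{i_r}}{2},\qquad \gamma_k(G)=\E\prod_{r=1}^k\left(Y_{2r-1,2r}-\frac{m}{\kn{n}{2}}\right).$$

For a class of size $c$, the variance is written in \cite{AFS22,AFS} as
$$m\frac{\kn{c}{2}}{\kn{n}{2}}\left(1-m\frac{\kn{c}{2}}{\kn{n}{2}}\right)+2\left\{\left(\frac{\kn{c}{3}}{\kn{n}{3}}-\frac{\kn{c}{4}}{\kn{n}{4}}\right)\pi_3(G)+\frac{\kn{c}{4}}{\kn{n}{4}}\binom m2\right\}.$$
We have not used this expression, but its agreement with \eqref{eq:var} is quickly checked. Both are polynomials in $c$ of degree at most four in which $c^4$ has coefficient $\gamma$. Both vanish at $c=0,1,n$ and equal $\rho(1-\rho)$ at $c=2$. Their difference has degree at most three and four roots, so it is zero.

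\subsection{Two cycles}
As printed, \cite[Theorem 4]{AFS} asserts that $\Sigma$ is invertible whenever $Q$ is, and that $\Sigma^{-1}$ is an $M$-matrix whenever $\gamma\geq0$. Neither assertion holds in general, which is why Theorem \ref{thm:matrix} carries extra conditions. Theorem \ref{thm:main} is not affected.

For the cycle on five vertices with profile $(2,3)$, we have $\gamma=1/48$ and $\beta=0$, so $Q={\rm diag}(1/6,-1/2)$ is invertible. But \eqref{eq:hand} gives $M_2=M_1+1$, so $\Sigma$ is singular.

For the cycle on nine vertices with profile $(2,2,5)$, we have $\gamma=1/448$, $\beta=0$ and
$$Q=\frac1{448}\,{\rm diag}(80,80,-160),\qquad
\Sigma=\frac1{448}\begin{pmatrix}84&4&40\\4&84&40\\40&40&240\end{pmatrix}.$$
Here $t=-7/5$, so $\Sigma$ is invertible. But $(\Sigma^{-1})_{12}=1/5$ is positive, so $\Sigma^{-1}$ is not an $M$-matrix.

\section{Conclusion}\label{sec:concl}
The invariant $\gamma(G)$ of \cite{AFS} is the covariance of two events in a random ordering of the vertices: that the first two vertices form an arc, and that the next two do. The covariance theorem follows by counting the copies of this term. One application of the handshake identity then supplies the variances and the sign of $\gamma(G)$, and hence the whole covariance matrix on which the homophily indices of \cite{AFS} are built.

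\begin{thebibliography}{99}\itemsep0em

\bibitem{A23} N. Apollonio, Second-order moments of the size of randomly induced subgraphs of given order, arXiv:2304.11423 (2023).

\bibitem{A26} N. Apollonio, A universal dichotomy for concentration in randomly colored graphs, arXiv:2605.02678 (2026).

\bibitem{AFS22} N. Apollonio, P. G. Franciosa, D. Santoni, A novel method for assessing and measuring homophily in networks through second-order statistics, \emph{Scientific Reports} 12 (2022), 9757.

\bibitem{AFS} N. Apollonio, P. G. Franciosa, D. Santoni, Network homophily via tail inequalities, arXiv:2208.01914. Theorem numbers refer to the arXiv text.

\bibitem{BG} M. Bloznelis, F. G\"otze, Orthogonal decomposition of finite population statistics and its applications to distributional asymptotics, \emph{Ann. Statist.} 29 (2001), 899--917.

\bibitem{CF} H. Chen, J. H. Friedman, A new graph-based two-sample test for multivariate and object data, \emph{J. Amer. Statist. Assoc.} 112 (2017), 397--409.

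\bibitem{CC} L. Chu, H. Chen, Asymptotic distribution-free change-point detection for multivariate and non-Euclidean data, \emph{Ann. Statist.} 47 (2019), 382--414.

\bibitem{CO} A. D. Cliff, J. K. Ord, \emph{Spatial Processes: Models and Applications}, Pion, London, 1981.

\bibitem{Hoeffding} W. Hoeffding, A class of statistics with asymptotically normal distribution, \emph{Ann. Math. Statist.} 19 (1948), 293--325.

\bibitem{Mantel} N. Mantel, The detection of disease clustering and a generalized regression approach, \emph{Cancer Research} 27 (1967), 209--220.

\bibitem{MFM} F. W. Marrs, B. K. Fosdick, T. H. McCormick, Regression of exchangeable relational arrays, arXiv:1701.05530.

\bibitem{Moran} P. A. P. Moran, The interpretation of statistical maps, \emph{J. Roy. Statist. Soc. Ser. B} 10 (1948), 243--251.

\bibitem{NS} H. K. Nandi, P. K. Sen, On the properties of $U$-statistics when the observations are not independent. Part two: Unbiased estimation of the parameters of a finite population, \emph{Calcutta Statist. Assoc. Bull.} 12 (1963), 124--148.

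\bibitem{SC} H. Song, H. Chen, New graph-based multi-sample tests for high-dimensional and non-Euclidean data, arXiv:2205.13787 (2022).

\end{thebibliography}

\end{document}
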